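# BEYOND ALIGNMENT: NOISY AND GLOBAL RISK SEPARATION BETWEEN SCHEDULE-FREE MUON AND ORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schedule-free Muon (SF-Muon) can lose accuracy late in training, and the online learning rate rule ORA was recently proposed to prevent this. The existing theorem separating the two methods is local, gives no sharp rate, and assumes exact gradients, aligned weights, and no momentum. We extend it in two directions. First, we remove alignment and allow minibatch noise. Near a balanced solution of two-layer linear regression, SF-Muon with a small learning rate $\eta$ returns, after $\Theta(\eta^{-2})$ steps, to a **risk level independent of $\eta$**. From the same state, ORA-Muon converges to an optimum with **risk $O(\log^4 t/t)$**. Both statements hold on events of arbitrarily high probability. Second, in the deterministic aligned model, we extend the separation to **almost every initial state, every peak learning rate, and every momentum coefficient**, and we show that the risk of ORA-Muon has exact order $t^{-2/(1-\beta)}$.

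## 1 INTRODUCTION

Schedule-free (SF) optimizers replace learning rate decay with averaging (Defazio et al., 2024). Anonymous (2026) observed that this can fail when the base optimizer is Muon (Jordan et al., 2024). In noisy two-layer linear regression, the risk first falls and later rises, and lowering the learning rate postpones the rise. They proposed ORA, which ties the learning rate to the gap between the base and output iterates.

Their Theorem 1 treats a simpler problem than these experiments. Gradients are exact, momentum is absent, and the layers lie in an aligned subspace on which Muon becomes coordinatewise sign descent. The initial error is at most of the order of the learning rate $\eta$. In that setting SF-Muon generically misses the optimum because its base iterate stays on a grid, whereas ORA-Muon converges. The resulting risk gap is $O(\eta^2)$, so it vanishes as $\eta\to0$.

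We prove a separation in the noisy problem, in the full parameter space (Theorem 1). The gap does not vanish with $\eta$, and its cause is different. The gradient evaluation point diffuses along a curved manifold of solutions, so its average leaves the manifold. ORA damps this diffusion while keeping the learning rate large enough to attain the parametric rate $1/t$, up to logarithms.

We then return to the deterministic model (Theorem 2). We replace the local region by an explicit open set of full measure, allow heavy-ball and Nesterov momentum, and determine the exact rate of ORA-Muon.

**Relation to prior work.** The closest result is Theorem 1 of Anonymous (2026), from whom we take ORA, the pending update formulation, and both models. Apte et al. (2026) prove stationarity bounds for schedule-free spectral descent with a learning rate tuned to the horizon. Chae & Kim (2026) analyze SF-GD and SF-SGD, and our boundedness proof adapts their type of energy function. The guarantees in both papers concern the gradient evaluation point. For Muon without averaging, constant steps can prevent convergence on quadratics (Gonon et al., 2026; Jawanpuria et al., 2026). Gonon et al. note that grid confinement survives momentum. Confinement alone does not prevent an average from converging to the optimum.

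Our noisy analysis uses the limit map of the mean flow, following Katzenberger (1991) and Li et al. (2022), who describe SGD along a solution manifold on the time scale $\eta^{-2}$. Dereich & Kassing (2019) study averaging near such manifolds with prescribed step sizes, and Xie (2026) studies the response of orthogonalized updates to noise near optima. ORA's step size is random and could collapse prematurely. We control it by adding a cross term to a Lyapunov function, a device familiar from hypocoercivity (Villani, 2009). Our treatment of momentum adapts itinerary counting for piecewise contractions (Nogueira et al., 2018; Gaivão, 2022).

## 2 The Model and the Two Learning Rate Rules

Let $n\ge d\ge2$ and $W=(W^{(1)},W^{(2)})\in\mathbb R^{n\times d}\times\mathbb R^{d\times n}$. The residual and the risk are

$$R(W)=W^{(2)}W^{(1)}-M_\star,\qquad \mathcal R(W)=\tfrac12\|R(W)\|^2,$$

where $\|\cdot\|$ is the Euclidean norm of all entries. Write $M_\star=U\operatorname{diag}(r_i^2)V^\top$ with $U,V$ orthogonal and $r_i>0$. For $Q\in\mathbb R^{n\times d}$ with $Q^\top Q=I$, set

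$$W(x)=\big(Q\operatorname{diag}(x)V^\top,\ U\operatorname{diag}(x)Q^\top\big),\qquad x\in\mathbb R^d. \tag{1}$$

These points form the *aligned subspace*, and $W_\star=W(r)$ is a *balanced solution*.

Fix $\beta\in(0,1)$ and $\alpha=1-\beta$. The output iterate is $X_t$, the pending update is $P_t$, and the base iterate is $Z_t=X_t+P_t$. Gradients are evaluated at $Y_t=X_t+\alpha P_t$. With $D_t$ denoting the Muon direction, both methods use

$$X_{t+1}=X_t+c_t(P_t-\eta_tD_t),\qquad P_{t+1}=(1-c_t)(P_t-\eta_tD_t). \tag{2}$$

For a common peak learning rate $\eta>0$, the two rules after warmup are

$$\eta_t^{\rm SF}=\eta,\qquad \eta_t^{\rm ORA}=\min\left\{\eta,\ \frac{\sqrt{c_t}\,\|P_t\|}{\|D_t\|}\right\}. \tag{3}$$

Iteration (2) implies

$$X_{t+1}=(1-\kappa_t)X_t+\kappa_tY_{t+1},\qquad \kappa_t=\frac{c_t}{\alpha+\beta c_t}. \tag{4}$$

For the standard SF weights, $1/c_t$ increases by one at each step after warmup. We shift the clock and write these weights as $c_t=1/t$ for $t=N,N+1,\dots$, where $N$ need not be an integer.

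## 3 Risk Separation Beyond the Local Aligned Setting

### 3.1 Noisy Regression without Alignment

Each step draws $m\ge d$ independent inputs $\mathbf v_j\sim\mathcal N(0,I_d)$ with labels $M_\star\mathbf v_j+\boldsymbol\varepsilon_j$. The noise vectors $\boldsymbol\varepsilon_j\sim\mathcal N(0,\sigma^2I_d)$ are independent, and $\sigma>0$. Muon without momentum takes the polar factors of the two minibatch gradients:

$$G_t=\frac1m\sum_{j=1}^m\big(R(Y_t)\mathbf v_j-\boldsymbol\varepsilon_j\big)\mathbf v_j^\top,\qquad D_t=\Big(\operatorname{polar}\big(Y_t^{(2)\top}G_t\big),\ \operatorname{polar}\big(G_tY_t^{(1)\top}\big)\Big). \tag{5}$$

**Theorem 1 (Noisy risk separation).** *Suppose that the $r_i$ are not all equal and that $c_t=1/t$. For every $\delta\in(0,1)$ there are positive constants $\epsilon,\mathcal R_0,\varrho_0,N_0,C$, independent of $\eta$ and $N$, with the following property. Start both methods from any state in the full parameter space satisfying*

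$$\|X_N-W_\star\|\le\varrho_0,\quad \|Z_N-W_\star\|\le\varrho_0,\quad \|P_N\|\ge\frac1N,\quad N\ge N_0\max\{1,\eta^{-1}\}. \tag{6}$$

- ***SF-Muon:*** *If $N\le\eta^{-2}/N_0$, then at the first step $T\ge\epsilon\eta^{-2}$,*
$$\mathbb P\big(\mathcal R(X_T)\ge\mathcal R_0\big)\ge1-\delta.$$
- ***ORA-Muon:*** *On an event $\mathcal A$ of probability at least $1-\delta$, the risk never exceeds $\mathcal R_0/2$ and $X_t$ converges to a zero-risk point. For all $t\ge N$,*
$$\mathbb E\big[\mathcal R(X_t)\mathbf 1_{\mathcal A}\big]\le C\,\frac{N+\log^4t}{t}.$$

Thus reducing $\eta$ delays the risk increase of SF-Muon without lowering the level $\mathcal R_0$ that it reaches. If $N\asymp1/\eta$, the bound for ORA-Muon at the same step $T$ is $O(\eta)$. Appendix A contains the proof.

**Why the risks separate.** With a fixed learning rate, the component of $P_t$ tangent to the solution manifold grows to order $\eta\sqrt t$. Curvature turns this into a residual of order $\eta^2t$ at $X_t$.

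Under ORA, a step removes about $2c_t\|P_t\|^2$ from the squared norm of a tangent pending update. Noise adds back about $\theta c_t\|P_t\|^2$, where $\theta$ is the second moment of an oblique projection of the normalized Muon direction. Although oblique projections can have large norm, we prove that $\theta<1$ at every balanced solution, whatever the condition number. The net contraction exceeds $c_t=1/t$, as the parametric rate requires.

### 3.2 Global Behavior in the Deterministic Model

We now use exact gradients in the aligned subspace and include momentum. Lowercase letters denote coordinates in (1). Each layer gradient has coordinates $g_i(y_i)=y_i(y_i^2-r_i^2)$, and its polar factor has coordinates equal to their signs. The subspace is therefore preserved when the momentum buffer also starts in it. The coordinates $\omega_t$ of $D_t$ are given by

$$b_t=\mu b_{t-1}+g(y_t),\qquad q_t=b_t+\nu g(y_t),\qquad \omega_t=\operatorname{sign}(q_t). \tag{7}$$

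Here $\mu\in[0,1)$ and $\nu\ge0$. Heavy-ball momentum has $\nu=0$, and Nesterov momentum has $\nu=1/\mu$.

For $y$ with nonzero coordinates, let $r^y_i=\operatorname{sign}(y_i)r_i$. Let $\Gamma(y)$ be the polygonal path from $y$ to $r^y$ on which each coordinate moves toward its target at unit speed and stops on arrival. Define

$$\mathcal G=\{(x,p):\ y=x+\alpha p\text{ has nonzero coordinates and }x\notin\Gamma(y)\}.$$

This set is open. It has full measure because $d\ge2$.

**Theorem 2 (Global risk separation with momentum).** *Fix any $\eta>0$, $\mu\in[0,1)$, and $\nu\ge0$. Let $c_t\in(0,1]$ be nonincreasing, with $c_t\to0$ and $\sum_tc_t=\infty$. The initial buffer $b_{N-1}$ is arbitrary.*

- ***SF-Muon:*** *Every trajectory is bounded. There is a set $\mathcal E\subset\mathbb R$ of Hausdorff dimension zero, depending only on $r,\eta,\beta,\mu,\nu$, such that*
$$\limsup_{t\to\infty}\|\nabla\mathcal R(X_t)\|>0\quad\text{and}\quad\limsup_{t\to\infty}\mathcal R(X_t)>0$$
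*whenever some coordinate of $z_N$ lies outside $\mathcal E$. If $\mu=0$ and $\alpha\eta<\min_ir_i$, then $X_t$ converges from every initial state.*
- ***ORA-Muon:*** *For every $(x_N,p_N)\in\mathcal G$ and every initial buffer, there is $c_*>0$ such that $c_N\le c_*$ implies*
$$x_t\to r^{y_N},\qquad \log\mathcal R(X_t)\sim-\frac2\alpha\sum_{k=N}^{t-1}c_k.$$
*For $c_t=1/t$, the quantity $t^{2/\alpha}\mathcal R(X_t)$ has a finite positive limit.*

The local region of Anonymous (2026) lies in $\mathcal G$, and for $\mu=0$ a single $c_*$ serves that entire region (Appendix B.3). Theorem 2 therefore recovers their separation.

**Some initial states must be excluded.** Suppose that $x_{N,i}>r_i$ for all $i$, that $p_N$ is a positive multiple of $(1,\dots,1)$, and that the buffer is zero. Under ORA with $c_t<1$, induction shows that $\omega_t=(1,\dots,1)$ and that $p_t$ remains a positive multiple of this vector. Every coordinate of $x_t$ then increases away from the optimum.

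## 4 Conclusion

The separation between SF-Muon and ORA-Muon holds under minibatch noise without alignment, and it holds globally with momentum in the aligned model. Some restrictions remain. Theorem 1 is local, omits momentum, and describes SF-Muon at a finite horizon. In Theorem 2, $c_*$ depends on the initial state, and with momentum we do not show that SF-Muon has a limit. The unaligned model with exact gradients remains open.

## A Noisy Regression: Proof of Theorem 1

Orthogonal invariance lets us take $U=V=I$, and we order the coordinates so that $r_1\ne r_2$. Let $\Lambda=\operatorname{diag}(r)$ and $\mathcal Q(W)=W^{(2)}W^{(1)}$. We write $\partial$ for the derivative of a map and set $J=\partial R(W_\star)$.

Given the inputs, $G_t$ is almost surely a nondegenerate Gaussian matrix. Near $W_\star$ we therefore have $\|D_t\|^2=2d$ almost surely. Put $\hat D=D/\sqrt{2d}$, and let $F(W)$ be the mean of $\hat D$ when the gradient is evaluated at $W$.

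### A.1 The Muon Direction near a Balanced Solution

**Lemma 1 (Mean direction).** *Near $W_\star$, the map $F$ is smooth and $F(W)=H(W)R(W)$ for a continuous family of linear maps $H(W)$. For $H=H(W_\star)$, the operator $JH$ is symmetric positive definite. In particular, for some $\lambda>0$,*

$$\langle R,\partial R\,F\rangle\ge\lambda\|R\|^2,\qquad \|F\|\asymp\|R\| \tag{8}$$

*near $W_\star$.*

*Proof.* Replace $R(W)$ in (5) by a free matrix $\rho$, and call the resulting mean $\tilde F(W,\rho)$. With $K=(W^{(2)}W^{(2)\top})^{1/2}$,

$$\operatorname{polar}(W^{(2)\top}G)=W^{(2)\top}K^{-1}\operatorname{polar}(KG).$$

The last factor is a fixed bounded function of the Gaussian vectors $(\mathbf v_j,K(\rho\mathbf v_j-\boldsymbol\varepsilon_j))$. Their covariance is nondegenerate and smooth in $(W,\rho)$, so the mean is smooth. The other layer is treated in the same way. Symmetry of the noise gives $\tilde F(W,0)=0$, which yields the factorization. Differentiating the Gaussian density in $\rho$ gives

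$$H\rho=\frac m{\sigma^2}\,\mathbb E\big[\hat D\,\langle G,\rho\rangle\big],$$

with the expectation taken at $W_\star$.

At $W_\star$, we have $D=(QA,BQ^\top)$ with $A=\operatorname{polar}(\Lambda G)$ and $B=\operatorname{polar}(G\Lambda)$. The law of $G$ is invariant under transposition and under orthogonal multiplication on either side. Negating a row or column of $G$ negates the same row or column of $A$ and $B$. Hence entries of $G,A,B$ in different positions are uncorrelated. Column permutations and transposition show that

$$\mathbb E[A_{ij}G_{ij}]=\pi_i,\qquad \mathbb E[B_{ij}G_{ij}]=\pi_j,\qquad \pi_i=\frac{\mathbb E\big[(\Lambda GG^\top\Lambda)^{1/2}\big]_{ii}}{d\,r_i}>0.$$

Decompose the space of pairs $(QA',B'Q^\top)$ into orthogonal planes with coordinates $(A'_{ij},B'_{ij})$. In plane $(i,j)$, the vector $H\rho$ is a fixed positive multiple of $\rho_{ij}(\pi_i,\pi_j)$. The $(i,j)$ entry of the image under $J$ is the inner product with $(r_i,r_j)$. Thus $JH$ is diagonal with positive entries, and (8) follows by continuity. □

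Let $\Pi=I-H(JH)^{-1}J$ be the projection onto $\ker J$ along the range of $H$.

**Lemma 2 (Tangent noise).** *At $W_\star$:*

1. $\theta:=\mathbb E\|\Pi\hat D\|^2<1$.
2. *The covariance of $\Pi\hat D$ has rank at least four.*
3. $\mathbb E\operatorname{tr}\mathcal Q(\Pi\hat D)<0$.

*Proof.* The component of $\Pi D$ in plane $(i,j)$ is

$$\zeta_{ij}\,(r_j,-r_i),\qquad \zeta_{ij}=\frac{\pi_jA_{ij}-\pi_iB_{ij}}{r_i\pi_i+r_j\pi_j}. \tag{9}$$

The expected nuclear norm of $\operatorname{diag}(r)G$ is a convex, permutation-invariant function of $r$ with gradient $d\,\pi$. Monotonicity of its gradient gives $(r_i-r_j)(\pi_i-\pi_j)\ge0$. The positive vectors $(r_i,r_j)$ and $(\pi_i,\pi_j)$ therefore lie weakly on the same side of the diagonal, and the angle between them is less than $45^\circ$. So

$$\vartheta:=\max_{i,j}\frac{(r_i^2+r_j^2)(\pi_i^2+\pi_j^2)}{(r_i\pi_i+r_j\pi_j)^2}<2.$$

Both $A$ and $B$ are Haar distributed, so their entries have second moment $1/d$. With $C_{ij}=\mathbb E[A_{ij}B_{ij}]$, equation (9) gives

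$$2d\,\theta\le\vartheta\Big(d-2\sum_{i,j}\frac{\pi_i\pi_j}{\pi_i^2+\pi_j^2}\,C_{ij}\Big). \tag{10}$$

We claim that $(C_{ij})$ is positive semidefinite. In law, $G=O_1\mathsf SO_2^\top$, where the diagonal matrix $\mathsf S$ and the Haar matrices $O_1,O_2$ are independent. Set $\Psi(O)=\operatorname{polar}(\Lambda O\mathsf S)$. Then $A=\Psi(O_1)O_2^\top$ and $B=O_1\Psi(O_2)^\top$. Negating a column of $O$ shows that $\mathbb E[\Psi(O)_{ik}O_{il}\mid\mathsf S]=0$ for $k\ne l$. Hence

$$C_{ij}=\mathbb E\sum_k f_{ik}f_{jk},\qquad f_{ik}=\mathbb E[\Psi(O)_{ik}O_{ik}\mid\mathsf S],$$

which proves the claim. The matrix with entries

$$\frac{\pi_i\pi_j}{\pi_i^2+\pi_j^2}=\int_0^\infty\pi_ie^{-s\pi_i^2}\,\pi_je^{-s\pi_j^2}\,ds$$

is also positive semidefinite. The sum in (10) is thus nonnegative, and $\theta\le\vartheta/2<1$.

The variables $\zeta_{ij}$ are centered and uncorrelated. Consider the value of $G$ for which $\Lambda G=\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus I$. Here $A=I$. The leading block of $G\Lambda$ is nonsymmetric with positive determinant, so its polar factor is a rotation other than $\pm I$. Therefore $\zeta_{ij}\ne0$ for all $i,j\in\{1,2\}$. Since $G$ has full support and the polar factor is continuous at invertible matrices, these four variables have positive variance. This proves the second claim. Finally,

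$$\mathbb E\operatorname{tr}\mathcal Q(\Pi D)=-\sum_{i,j}r_j^2\,\mathbb E[\zeta_{ji}\zeta_{ij}]=-\sum_ir_i^2\,\mathbb E\zeta_{ii}^2<0.\qquad\square$$

### A.2 Tangent and Residual Coordinates

We use the following standard fact (Fenichel, 1979; Falconer, 1983). Suppose that a smooth field $F$ vanishes on a smooth manifold of codimension $k$, and that $\partial F$ has $k$ eigenvalues with positive real part at a point of the manifold. Near that point, the flow $\dot W=-F(W)$ converges to the manifold, and its limit $\Phi(W)$ is a $C^2$ function of the starting point.

By Lemma 1, this applies to $\{R=0\}$ at $W_\star$, where $\partial F=HJ$. The map $\Phi$ fixes the manifold and satisfies $\partial\Phi\,F=0$. Differentiating these two properties gives $\partial\Phi(W_\star)=\Pi$. Define

$$u_t=\frac{\Phi(Y_t)-\Phi(X_t)}\alpha,\qquad e_t=R(X_t),\qquad a_t=R(Y_t),\qquad \xi_t=\partial\Phi(Y_t)\hat D_t,\qquad h_t=\sqrt{2d}\,\eta_t.$$

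Let $\mathbb E_t$ denote expectation given the past before minibatch $t$. Then $\mathbb E_t\xi_t=0$. By dominated convergence, the conditional covariance of $\xi_t$ tends to that of $\Pi\hat D$ as $Y_t\to W_\star$.

Let $\tau$ be the first step at which $X_t$ or $Y_t$ leaves the ball of radius $\varrho$ around $W_\star$. All one-step estimates below concern $t<\tau$, with $\varrho$ small and $N_0$ large. Constants do not depend on $\eta,N,\varrho,N_0$, and $o(1)$ tends uniformly to zero as $\varrho\to0$ and $N_0\to\infty$. We omit the index $t$ where possible and write $\Delta$ for a one-step increment.

From (2), $\Delta X=cP+O(ch)$ and $\Delta Y=\beta cP-\alpha h\hat D+O(ch)$. Taylor expansion gives

$$\begin{aligned}\Delta u&=-cu-h\xi+O(\mathsf r),\\ \Delta e&=\tfrac c\alpha(a-e)+O(\mathsf r),\\ \Delta a&=\tfrac{\beta c}\alpha(a-e)-\alpha h\,\partial R(Y)\hat D+O(\mathsf r),\end{aligned}\qquad \mathsf r=h^2+ch+c\|P\|^2. \tag{11}$$

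We have $u=\Pi P+o(\|P\|)$ and $a-e=\alpha JP+o(\|P\|)$. The decomposition $P=\Pi P+H(JH)^{-1}JP$ therefore gives

$$\|u\|+\|a-e\|\le C\|P\|,\qquad \|P-u\|\le o(\|u\|)+C\|a-e\|. \tag{12}$$

Also, (6) implies $\eta\ge N_0c_t$ for all $t\ge N$.

### A.3 SF-Muon: Return to a Fixed Risk Level

*Proof of Theorem 1 for SF-Muon.* Let $\epsilon\to0$ along a sequence, and set $\varrho_0=\epsilon^2$, $N_0=\epsilon^{-2}$, and $\varrho=\epsilon^{1/4}$. For each $\epsilon$, take any admissible $\eta$, $N$, and initial state. Then $h$ is constant in time, and

$$h=O(\epsilon^4),\qquad c_t\le\epsilon^2h,\qquad N/T\le\epsilon,\qquad h^2T\sim2d\epsilon.$$

We will identify the limit law of $\operatorname{tr}e_T/(h^2T)$. For a quantity at step $t$, let $\bar{\mathbb E}$ denote its expectation after multiplication by $\mathbf 1_{\{t<\tau\}}$.

*Localization.* Put $\mathcal V=\|u\|^2+\|e\|^2+\|a\|^2$, so that $\mathcal V_N=O(\epsilon^4)$ and $\|P\|^2\le C\mathcal V$. By (8), (11), Young's inequality, and $c\le\epsilon^2h$,

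$$\begin{aligned}\mathbb E_t\Delta\mathcal V&\le-2c(\|u\|^2+\|e\|^2)-2\alpha\lambda h\|a\|^2+Cc\|a\|\sqrt{\mathcal V}+o(c\mathcal V)+Ch^2\\&\le-c\mathcal V-\alpha\lambda h\|a\|^2+Ch^2.\end{aligned} \tag{13}$$

Iterating and summing (13), respectively, give

$$\bar{\mathbb E}\mathcal V_t\le\frac Nt\mathcal V_N+Ch^2t,\qquad \frac1t\sum_{k=N}^t\bar{\mathbb E}\|a_k\|^2\le C\Big(\frac{\mathcal V_N}{hN}+h\Big)=O(\epsilon^4). \tag{14}$$

The expected length of the path of $X$ up to $T\wedge\tau$ is at most

$$C\sum_{t<T}t^{-1}\Big(\sqrt{\bar{\mathbb E}\mathcal V_t}+h\Big)=O(\sqrt\epsilon).$$

The process $\mathcal V_t+Ch^2(T-t)$, stopped at $T\wedge\tau$, is a nonnegative supermartingale with initial value $O(\epsilon)$. By the maximal inequality, $\|P_t\|\le C\epsilon^{3/8}$ throughout this interval with probability tending to one. Both bounds are $o(\varrho)$, so $\mathbb P(\tau\le T)\to0$.

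*The effect of curvature.* Since $R$ is quadratic, (4) gives the exact identity

$$e_{t+1}=(1-\kappa_t)e_t+\kappa_t\Big(a_{t+1}-\frac{\alpha^2}{1-\kappa_t}\mathcal Q(P_{t+1})\Big). \tag{15}$$

When (15) is unrolled to step $t$, the term from step $k$ has weight $w_{k,t}=\kappa_k\prod_{k<j<t}(1-\kappa_j)$. Because $\kappa_k=1/(\alpha k+\beta)\ge1/k$, we have $w_{k,t}\le C/t$. Moreover, $Tw_{k,T}\to\alpha^{-1}s^{1/\alpha-1}$ when $k/T\to s\in(0,1]$.

By (14) and (15), $\bar{\mathbb E}\|e_t\|=O(\epsilon)$ uniformly for $t\le T$. Before $\tau$ we have $\|e_t\|\le C\varrho$, so $\bar{\mathbb E}\|e_t\|^2=o(\epsilon)$. Then (12) and (14) give $T^{-1}\sum_{t\le T}\bar{\mathbb E}\|P_t-u_t\|^2=o(\epsilon)$. Applying Cauchy–Schwarz in the unrolled identity yields

$$e_T=-\alpha^2\sum_{k=N}^{T-1}w_{k,T}\,\mathcal Q(u_{k+1})+o_{\mathbb P}(\epsilon). \tag{16}$$

*The diffusion limit.* Multiply the first line of (11) by $t$ and telescope. On $\{\tau>T\}$,

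$$\max_{t\le T}\|u_t+h\sqrt T\,M_t\|\le\|u_N\|+C\sum_{k<T}(h^2+c_k\|P_k\|^2),\qquad M_t=\frac{\sum_{k=N}^{t-1}k\,\xi_k}{(t-1)\sqrt T}.$$

The right side is $O_{\mathbb P}(\epsilon)$ by (14). From step $\tau$ onward, replace $\xi_k$ by independent copies of $\Pi\hat D$ at $W_\star$. The $\xi_k$ are then bounded martingale differences whose conditional covariances converge uniformly. By the martingale functional central limit theorem (Ethier & Kurtz, 1986, Theorem 7.1.4), their normalized partial sums converge to a Brownian motion $\mathsf B$ with the covariance of $\Pi\hat D$.

Since $\mathbb E\|M_t\|^2\le Ct/T$, indices with $t/T$ near zero contribute negligibly to (16). Summation by parts and the continuous mapping theorem now give

$$\frac{\operatorname{tr}e_T}{h^2T}\ \Longrightarrow\ \Xi=-\alpha\int_0^1s^{1/\alpha-1}\operatorname{tr}\mathcal Q\Big(\frac1s\int_0^sv\,d\mathsf B_v\Big)\,ds.$$

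The limit is a bounded quadratic form of a centered Gaussian element of $L^2([0,1])$. It therefore has the law of $\sum_j\lambda_j\chi_j^2$, where the $\chi_j$ are independent standard normals and $\sum_j|\lambda_j|<\infty$. Lemma 2 gives $\mathbb E\Xi>0$, so some $\lambda_j$ is nonzero and $\Xi$ has no atoms.

Choose $\zeta>0$ with $\mathbb P(|\Xi|\le\zeta)<\delta$. The convergence holds for every sequence of admissible choices. Hence, for a sufficiently small fixed $\epsilon$, every admissible choice satisfies $\mathbb P(|\operatorname{tr}e_T|>\zeta h^2T)\ge1-\delta$. Since $\mathcal R(X_T)\ge(\operatorname{tr}e_T)^2/(2d)$, we may take $\mathcal R_0=2d\zeta^2\epsilon^2$. □

The conclusion remains valid if we later decrease $\varrho_0$ or increase $N_0$.

### A.4 ORA-Muon: Convergence at a Near-Parametric Rate

For ORA, $h=\min\{\sqrt{2d}\,\eta,\sqrt c\,\|P\|\}$. We call a step *uncapped* if $h=\sqrt c\,\|P\|$. At every step,

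$$\mathsf r=o(c\|P\|),\qquad \|P_{t+1}\|=(1+O(\sqrt c))\|P_t\|.$$

Let $\tau'$ be the first step with $\|P_t\|<t^{-3}$.

**Lemma 3 (The pending update does not collapse).** *For small $\varrho$ and large $N_0$, we have $\mathbb P(\tau'<\tau)\le CN^{-1/2}$.*

*Proof.* By Lemma 2, there is a linear map $\mathsf L$ into $\mathbb R^4$ such that $\mathsf L\Pi\hat D$ has covariance $I_4$ at $W_\star$. For a constant $K\ge1$, set

$$\Sigma_t=\|\mathsf Lu_t\|^2+Kc_t\|P_t\|^2,\qquad \psi_t=\Sigma_t^{-1/2}.$$

Consider an uncapped step. The second term of $\Sigma$ equals $Kh^2$, so $h\le\sqrt{\Sigma/K}$. By (11),

$$\Delta\mathsf Lu=-h\mathsf L\xi-c\mathsf Lu+O(h^2+ch).$$

On $\mathbb R^4$, the function $x\mapsto(\|x\|^2+Kh^2)^{-1/2}$ has, at $x=\mathsf Lu$, gradient $-x\Sigma^{-3/2}$ and Laplacian

$$-4\Sigma^{-3/2}+3\|x\|^2\Sigma^{-5/2}\le-\Sigma^{-3/2}.$$

For large $K$, its second and third derivatives are $O(\Sigma^{-3/2})$ and $O(\Sigma^{-2})$ along the step. The term $Kc\|P\|^2$ changes by a relative amount $O(\sqrt c)$, which changes $\psi$ by $O(K\sqrt c)\,h^2\Sigma^{-3/2}$. Taylor's formula gives, for fixed $K$,

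$$\mathbb E_t\Delta\psi\le\big(1+CK^{-1/2}+o(1)\big)c\psi-\big(\tfrac12-CK^{-1/2}-o(1)\big)h^2\Sigma^{-3/2}.$$

Fix $K$ large, and then take $\varrho$ small and $N_0$ large. The right side is at most $2c\psi$. Thus $\psi_t/t^2$ is a supermartingale along any run of uncapped steps before $\tau$.

Start such a run at a deterministic step $t_0$, on the event $\|P_{t_0}\|\ge1/t_0$. Then $\psi_{t_0}/t_0^2\le t_0^{-1/2}$. If the run reaches $\|P_t\|<t^{-3}$, then (12) gives $\psi_t/t^2\ge t_0/C$. By the maximal inequality, this has probability at most $Ct_0^{-3/2}$.

On $\{\tau'<\tau\}$, let $t_0$ be the last step before $\tau'$ with $\|P_{t_0}\|\ge1/t_0$. It exists by (6). For $t_0\le t<\tau'$ we have $\|P_t\|\le2/t\le\eta$, so all these steps are uncapped. A union bound over $t_0\ge N$ proves the lemma. □

**Lemma 4 (Corrected Lyapunov function).** *For small $\varrho$ and large $N_0$, there are a constant $\gamma>0$ and an adapted process $\mathcal L_t$ such that, for $t\le\tau\wedge\tau'$,*

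$$C^{-1}(\|P_t\|^2+\|e_t\|^2)\le\mathcal L_t\le C\Big(\|P_t\|^2+\|e_t\|^2+\frac{\log^2t}t\Big), \tag{17}$$

*and, for $t<\tau\wedge\tau'$,*

$$\mathbb E_t\mathcal L_{t+1}\le\Big(1-\frac{1+\gamma}t\Big)\mathcal L_t+\frac{C\log^4t}{t^2}. \tag{18}$$

*Proof.* By (11),

$$\mathbb E_t\Delta\|u\|^2\le-2c\|u\|^2+(\theta+o(1))c\|P\|^2.$$

Use $\theta<1$ together with (8), (11), and (12). For some $\gamma\in(0,1/10]$ and $C_0>0$,

$$\begin{aligned}\mathbb E_t\Delta\|u\|^2&\le-(1+5\gamma)c\|u\|^2+C_0c(\|e\|^2+\|a\|^2),\\ \mathbb E_t\Delta\|e\|^2&\le-\tfrac32c\|e\|^2+C_0c\|a\|^2+o(c\|u\|^2),\\ \mathbb E_t\Delta\|a\|^2&\le-2\alpha\lambda h\|a\|^2+C_0c(\|u\|^2+\|e\|^2+\|a\|^2).\end{aligned}$$

In this proof, let $\mathcal V=\|u\|^2+L\|e\|^2+(\gamma/C_0)\|a\|^2$, with $L$ a sufficiently large constant. Then, for some $\lambda_1,C_1>0$,

$$\mathbb E_t\Delta\mathcal V\le-(1+3\gamma)c\mathcal V-\lambda_1h\|a\|^2+C_1c\|a\|^2. \tag{19}$$

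The last term can dominate when $h$ is small. To cancel it, write $\ell=\log t$ and define

$$\Theta_t(P)=\frac P{\|P\|}\log(t^4\|P\|),\qquad I_t=\sqrt{c_t}\,\langle\Theta_t(P_t),F(Y_t)\rangle.$$

For $t^{-3}/2\le\|P\|\le1$, the logarithm lies in $[1,4\ell]$. With $\hat P=P/\|P\|$,

$$\partial\Theta_t=\frac{\hat P\hat P^\top+\log(t^4\|P\|)(I-\hat P\hat P^\top)}{\|P\|}\succeq\frac I{\|P\|}.$$

In the same range, $\|\partial^j\Theta_t\|\le C\ell\|P\|^{-j}$ for $j=0,1,2$, and $\|\Theta_{t+1}-\Theta_t\|\le Cc$. Since $h^2\le c\|P\|^2$, the increments along the trajectory are

$$\Delta\Theta=-h\,\partial\Theta\,\hat D+O(c\ell),\qquad \Delta F=-\alpha h\,\partial F\,\hat D+O(c\|P\|).$$

Expanding the product and using $\mathbb E_t\hat D=F(Y)$ gives

$$\mathbb E_t\Delta I\le-\frac{\sqrt c\,h}{\|P\|}\|F(Y)\|^2+C\sqrt c\,\ell\,\big(c\|a\|+c\|P\|+h\|a\|\big). \tag{20}$$

By (8), we can choose $C_2$ with $C_2\|F(Y)\|^2\ge C_1\|a\|^2$. Add $C_2$ times (20) to (19). On an uncapped step, $\sqrt c\,h/\|P\|=c$, so the negative term of (20) cancels $C_1c\|a\|^2$. On any other step, $h\ge N_0c$, so half of $\lambda_1h\|a\|^2$ absorbs it. Young's inequality bounds the remaining errors:

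$$\begin{aligned}Cc^{3/2}\ell(\|a\|+\|P\|)&\le\tfrac\gamma2c\mathcal V+C'c^2\ell^2,\\ C\sqrt c\,\ell h\|a\|&\le\tfrac{\lambda_1}2h\|a\|^2+C'c^{3/2}\ell^2\|P\|\le\tfrac{\lambda_1}2h\|a\|^2+\tfrac\gamma2c\mathcal V+C''c^2\ell^4.\end{aligned}$$

Consequently,

$$\mathbb E_t\Delta(\mathcal V+C_2I)\le-(1+2\gamma)c\mathcal V+Cc^2\ell^4.$$

Finally, $|C_2I|\le\frac\gamma2\mathcal V+C_3c\ell^2$ for some $C_3$. Set $\mathcal L=\mathcal V+C_2I+C_3c\ell^2$. Then

$$\mathcal V/2\le\mathcal L\le(1+\gamma/2)\mathcal V+2C_3c\ell^2,$$

which gives (17) by (12). The term $c\ell^2$ is decreasing in $t$, and $(1+\gamma)(1+\gamma/2)\le1+2\gamma$. This gives (18). □

*Proof of Theorem 1 for ORA-Muon.* Fix $\varrho$ small enough that Lemmas 3 and 4 apply and $\mathcal R\le\mathcal R_0/2$ on the ball. Let $\bar\tau=\tau\wedge\tau'$. Induction in (18) gives

$$\mathbb E\big[\mathcal L_t\mathbf 1_{\{t<\bar\tau\}}\big]\le\frac{N\mathcal L_N+C\log^4t}t. \tag{21}$$

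Since $\|\Delta X\|\le2c\|P\|$, it follows that

$$\mathbb E\sum_{t<\bar\tau}\|X_{t+1}-X_t\|\le C\Big(\sqrt{\mathcal L_N}+\frac{\log^2N}{\sqrt N}\Big). \tag{22}$$

By (18), the process $\mathcal L_t+C\sum_{k\ge t}k^{-2}\log^4k$, stopped at $\bar\tau$, is a nonnegative supermartingale. Its initial value and the right side of (22) both tend to zero as $\varrho_0\to0$ and $N_0\to\infty$.

Take $\varrho_0<\varrho/3$ small and $N_0$ large. Markov's inequality and the maximal inequality show that, with probability at least $1-\delta/2$, both $\|X_t-X_N\|$ and $\|P_t\|$ remain below $\varrho/3$ through step $\bar\tau$. On this event, $\bar\tau$ can be finite only if $\tau'<\tau$. By Lemma 3, the event $\mathcal A=\{\bar\tau=\infty\}$ has probability at least $1-\delta$.

The risk bound follows from (17) and (21). By (22), $X_t$ converges almost surely on $\mathcal A$. Its limit has zero risk by Fatou's lemma. □

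## B The Deterministic Model: Proof of Theorem 2

In aligned coordinates, (2) gives

$$z_{t+1}=z_t-\eta_t\omega_t,\qquad y_{t+1}=y_t+\beta c_tp_t-(\alpha+\beta c_t)\eta_t\omega_t. \tag{23}$$

Under SF-Muon the coordinates evolve independently, so we drop the coordinate index in B.1 and B.2. Constants in this appendix may depend on the initial state.

### B.1 Global Boundedness of SF-Muon

**Lemma 5.** *Every SF-Muon trajectory is bounded.*

*Proof.* Put $v_t=c_tp_t$. Monotonicity of $c_t$ gives $|v_{t+1}|\le(1-c_t)|v_t|+c_t\eta$. Hence $v_t$ is bounded, and $|\Delta y|\le C_0$ for some $C_0$.

If $y_t>0$, then $y_{t-j}\ge-C_0j$, so $g(y_{t-j})\ge-C(1+j^3)$. Summing in (7) gives $q_t\ge(1+\nu)g(y_t)-C$. With the symmetric bound for $y_t<0$, this shows that $\omega_t=\operatorname{sign}(y_t)$ whenever $|y_t|\ge\rho_0$, for a sufficiently large $\rho_0$.

Set $\rho_1=\rho_0+C_0$ and

$$\tilde y=\operatorname{sign}(y)(|y|-\rho_1)_+,\qquad \tilde p=\frac{\tilde y-x}\alpha=p+O(1),\qquad \mathcal H=|\tilde y|+\frac\beta{2\eta}c\,\tilde p^2.$$

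There is $\lambda_t\in[0,1]$ such that $\Delta\tilde y=\lambda_t\Delta y$ and $\Delta|\tilde y|=\lambda_t\omega_t\Delta y$. Indeed, if $y_t$ and $y_{t+1}$ both lie in $[-\rho_1,\rho_1]$, take $\lambda_t=0$. Otherwise both have sign $\omega_t$. We may take $\lambda_t=1$ when $|y_t|>\rho_1+C_0$.

Using $\Delta x=v+O(c)$ and (23),

$$\Delta\tilde p=-\lambda_t\eta\omega_t-\frac{1-\lambda_t\beta}\alpha v+O(c).$$

Since $c_{t+1}\le c_t$ and $1-\lambda_t\beta\ge\alpha$,

$$\Delta\mathcal H\le\lambda_t(\beta\omega_tv-\alpha\eta)+\frac\beta\eta v\,\Delta\tilde p+Cc\le-\lambda_t\alpha\eta-\frac\beta\eta c\,(cp^2)+C'c.$$

For large $t$, the right side is nonpositive if $|y_t|>\rho_1+C_0$ or if $c_tp_t^2$ exceeds a fixed constant. In the remaining case, $\mathcal H_t$ and $\mathcal H_{t+1}$ are bounded by a constant. Thus $\mathcal H_t$, and hence $y_t$, is bounded. Equation (4) then bounds $x_t$, and therefore $p_t$, $z_t$, and the buffer. □

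### B.2 SF-Muon: Generic Failure of Stationarity

Fix a root $\rho\in\{0,\pm r\}$ of $g$ and an integer $k_{\max}\ge1$. For a two-sided integer sequence $(k_t)_{t\in\mathbb Z}$ with $|k_t|\le k_{\max}$, define

$$\gamma_k(z)=g(\beta\rho+\alpha z+\alpha\eta k),\qquad \bar q_t(z)=\nu\gamma_{k_t}(z)+\sum_{j\ge0}\mu^j\gamma_{k_{t-j}}(z).$$

Every $\bar q_t$ is a cubic polynomial in $z$ with the same leading coefficient $\alpha^3(\nu+(1-\mu)^{-1})$. Call the sequence *$z$-admissible* if $|k_{t+1}-k_t|\le1$ for all $t$, and $k_{t+1}=k_t-\operatorname{sign}\bar q_t(z)$ whenever $\bar q_t(z)\ne0$. Let $\mathcal T$ be the set of $z$ for which some $z$-admissible sequence has $\bar q_0(z)=0$.

**Lemma 6 (Ties are exceptional).** *The set $\mathcal T$ has Hausdorff dimension zero.*

*Proof.* For $\mu=0$ the set is finite, so assume $\mu>0$. For $l\ge1$, the polynomial $\bar q_{t+l}-\mu^l\bar q_t$ is a nonzero cubic that depends only on the finite word $k_t,\dots,k_{t+l}$. Let $\mathcal C$ be the countable set of roots of all these polynomials.

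Fix $z_0\notin\mathcal C$ and an integer $L\ge1$. There are $\delta>0$ and a bounded open interval $I\ni z_0$ on which all these polynomials with $l\le L$ exceed $2\delta$ in absolute value. For $z\in I$, any two times with $|\bar q_t(z)|\le\delta$ are therefore more than $L$ steps apart.

Truncate the series for $\bar q_t(z_0)$ to its $L'$ most recent symbols. For large $L'$, and after shrinking $I$, the truncation differs from $\bar q_t(z)$ by less than $\delta/2$ for all sequences and all $z\in I$. If the truncation has magnitude at least $\delta/2$, the last $L'$ symbols determine the next symbol of an admissible sequence. Otherwise there are at most three choices, and $|\bar q_t(z)|<\delta$. Such branching times are more than $L$ steps apart. Thus at most $C3^{l/L}$ words of length $l$ occur in sequences admissible for some $z\in I$.

If $z\in\mathcal T\cap I$, the last $l$ symbols up to the tie determine a cubic with leading coefficient at least $\alpha^3$ and value $O(\mu^l)$ at $z$. So $z$ lies within $C\mu^{l/3}$ of one of its three complex roots. We have covered $\mathcal T\cap I$ by $O(3^{l/L})$ intervals of length $O(\mu^{l/3})$, and hence

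$$\dim_H(\mathcal T\cap I)\le\frac{3\log3}{L\log(1/\mu)}.$$

For each $L$, countably many such intervals $I$ cover $\mathbb R\setminus\mathcal C$. The bound therefore holds for $\mathcal T$, and we let $L\to\infty$. □

*Proof of Theorem 2 for SF-Muon.* Let $\mathcal E$ be the union of the sets $\mathcal T$ and $\rho+\eta\mathbb Q$ over all coordinates, roots $\rho$, and integers $k_{\max}$. By Lemma 6, it has dimension zero.

Suppose that $\nabla\mathcal R(X_t)\to0$, and consider a coordinate with $z_N\notin\mathcal E$. Then $g(x_t)\to0$, and $\Delta x\to0$ by Lemma 5. So $x_t$ converges to a root $\rho$. Write $z_t=z_N+\eta k_t$, where the integers $k_t$ are bounded. We have $g(y_t)=\gamma_{k_t}(z_N)+o(1)$ as $t\to\infty$.

If $q_{t_j}\to0$ along some $t_j\to\infty$, a pointwise subsequential limit of the shifted sequences $(k_{t_j+t})_t$ is $z_N$-admissible and has $\bar q_0(z_N)=0$. This contradicts $z_N\notin\mathcal E$. Therefore $\liminf_t|q_t|>0$. For large $t$, the sign of $q_t$ is then a fixed function of a fixed finite number of recent symbols. It follows that $k_t$ is eventually periodic.

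Let $\bar z\in z_N+\eta\mathbb Q$ be the mean of $z_t$ over a period. Write $z_{t+1}-\bar z=\phi_{t+1}-\phi_t$ with $\phi_t$ bounded. The sequence $f_t=x_t-\bar z-c_t\phi_t$ satisfies

$$f_{t+1}=(1-c_t)f_t-c_t^2\phi_t+(c_t-c_{t+1})\phi_{t+1}.$$

The second term is $o(c_t)$, and the third is absolutely summable. Since $\sum_tc_t=\infty$, we obtain $f_t\to0$. Thus $\rho=\bar z$ and $z_N\in\rho+\eta\mathbb Q$, a contradiction. This proves the assertion about the gradient. On a bounded trajectory, vanishing risk implies a vanishing gradient, so the assertion about the risk follows.

Finally, let $\mu=0$ and $\alpha\eta<r$. If $y_t=0$ for all large $t$, then $x_t\to0$ by (4). Otherwise, by symmetry, $y_t>0$ at arbitrarily late steps. For $y>0$, (23) and Lemma 5 give $\Delta y=-\alpha\eta\operatorname{sign}(y-r)+o(1)$. Hence $y_t$ eventually stays positive, and $(e_t,v_t)=(x_t-r,z_t-r)$ satisfies

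$$v_{t+1}=v_t-\eta\operatorname{sign}(\beta e_t+\alpha v_t),\qquad e_{t+1}=(1-c_t)e_t+c_tv_{t+1}.$$

Lemma 3 of Anonymous (2026) states that, under our assumptions on $c_t$, the sequence $e_t$ converges for every bounded solution of this recursion. □

### B.3 ORA-Muon: Global Convergence and the Exact Rate

By coordinatewise sign symmetry, assume that $y_N$ is positive. Put $e=x-r$, $a=y-r$, and $E=\|e\|$. The momentum lag $w_t=(1-\mu)b_t-g(y_t)$ satisfies

$$w_{t+1}=\mu\big(w_t+g(y_t)-g(y_{t+1})\big). \tag{24}$$

By (7), $\omega_{t,i}=\operatorname{sign}g_i(y_{t,i})$ whenever $|g_i(y_{t,i})|>|w_{t,i}|$. If $\sqrt c\,\|p\|\le\eta$, rule (3) gives

$$\sqrt{c/d}\,\|p\|\le\eta_t\le\sqrt c\,\|p\|. \tag{25}$$

When $\omega_t=0$, the learning rate has no effect, and we define it to satisfy (25). Fix $\lambda>0$ such that $|g_i(y_i)|\ge\lambda|a_i|$ whenever $|a_i|\le\frac12\min_jr_j$. Define the relative errors

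$$A_t=\frac{\|a_t\|_\infty}{E_t},\qquad B_t=\frac{\|w_t\|_\infty}{\lambda E_t}.$$

**Lemma 7 (Exact rate in a cone).** *Let $0<\bar A<1/\sqrt d$ and $\bar AE_0\le\frac12\min_ir_i$. There is $c_*>0$ such that the ORA-Muon conclusions of Theorem 2 hold whenever, at some step,*

$$c\le c_*,\qquad 0<E\le E_0,\qquad A\le\bar A,\qquad B\le\bar A/2. \tag{26}$$

*Proof.* Under (26), $\alpha\|p\|=\|a-e\|\asymp E$. For small $c_*$, (25) gives $\eta_t\asymp\sqrt c\,E$, and (2) gives $E_{t+1}=(1+O(c))E_t$.

If $|a_i|>(B+C\sqrt c)E$ for a suitable constant $C$, the update of coordinate $i$ has the correct sign and does not cross $r_i$. By (23), $|a_i|$ then decreases by at least $\alpha\eta_t-O(cE)$. Every other coordinate moves by $O(\sqrt c\,E)$. Together with (24), this gives constants $\gamma,C'>0$, uniform under (26), such that

$$A_{t+1}\le\max\{A_t-\gamma\sqrt{c_t},\ B_t+C'\sqrt{c_t}\},\qquad B_{t+1}\le\frac{1+\mu}2B_t+C'\sqrt{c_t}. \tag{27}$$

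For small $c_*$, the bounds on $A$ and $B$ in (26) are preserved. Equation (4) reads

$$e_{t+1}=(1-\kappa_t)e_t+\kappa_ta_{t+1}. \tag{28}$$

Since $\|a_{t+1}\|<E_{t+1}$, it implies $E_{t+1}\le E_t$. Thus (26) holds at all later steps.

By (27) and $\sum_t\sqrt{c_t}=\infty$, we have $B_t\to0$ and then $A_t\to0$. Equation (28) gives $E_{t+1}/E_t=1-(1+o(1))c_t/\alpha$. The logarithmic rate follows because $\mathcal R(X_t)\sim2\sum_ir_i^2e_{t,i}^2$.

For $c_t=1/t$, (27) gives $B_t=O(t^{-1/2})$. For a large constant $C''$ and all large $t$, the positive part of $A_t-C''t^{-1/2}$ either becomes zero or decreases by at least $\gamma t^{-1/2}/2$. Hence $A_t=O(t^{-1/2})$.

By (28), the nonzero vectors $e_t/\prod_{k<t}(1-\kappa_k)$ now have relative increments $O(t^{-3/2})$. These are summable, so the vectors converge to a nonzero limit. The product is asymptotic to a positive multiple of $t^{-1/\alpha}$, which proves the last assertion. □

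In the local region of Anonymous (2026), with their parameter $\theta_0\in(0,1/2)$, we have $A<\theta_0/((1-\theta_0)\sqrt d)$ and $E<2\alpha\eta<\frac12\min_ir_i$. For $\mu=0$ the lag vanishes. Lemma 7 therefore covers that region with a single $c_*$.

*Proof of Theorem 2 for ORA-Muon.* We show that the trajectory reaches (26), with $E_0=2\|x_N-r\|>0$ and any $\bar A$ allowed by Lemma 7. Let $y(s)$, $s\ge0$, be the parametrization of $\Gamma(y_N)$ in its definition. Choose $\epsilon>0$ such that

$$10\sqrt d\,\epsilon<\min\big\{\operatorname{dist}(x_N,\Gamma(y_N)),\ \min_iy_{N,i},\ \min_ir_i\big\}.$$

Put $s_t=\alpha\sum_{k=N}^{t-1}\eta_k$. Let $t_1$ be the first step at which one of the following holds:

$$s_t\ge\|y_N-r\|_\infty+1,\qquad \|x_t-x_N\|>\epsilon,\qquad \|y_t-y(s_t)\|_\infty>3\epsilon. \tag{29}$$

Before $t_1$, the quantity $\alpha\|p_t\|=\|y_t-x_t\|$ is bounded above and away from zero. For small $c_*$, (25) gives $\eta_t\asymp\sqrt{c_t}$. Hence $t_1$ is finite and $\sum_{t<t_1}c_t=O(\sqrt{c_*})$. For $t\le t_1$, equations (2), (23), and (24) yield

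$$x_t=x_N+O(\sqrt{c_*}),\qquad y_t=y_N-\alpha\sum_{k<t}\eta_k\omega_k+O(\sqrt{c_*}),\qquad \|w_t\|=O(\mu^{t-N}+\sqrt{c_*}).$$

The coordinates of $y_t$ stay bounded away from zero. After a number of steps independent of $c_*$, we therefore have $\omega_{t,i}=\operatorname{sign}(a_{t,i})$ whenever $|a_{t,i}|\ge\epsilon$. The initial steps move the iterates by only $O(\sqrt{c_*})$.

Each coordinate thus follows $y_i(s_t)$ within $O(\sqrt{c_*})$ until it comes within $\epsilon$ of $r_i$. Afterward, both it and $y_i(s_t)$ remain within $\epsilon+O(\sqrt{c_*})$ of $r_i$. So $\|y_t-y(s_t)\|_\infty\le2\epsilon+O(\sqrt{c_*})$ through step $t_1$.

For small $c_*$, only the first condition of (29) can hold at $t_1$. Then $y(s_{t_1})=r$, and $t_1-N$ is at least a constant multiple of $c_*^{-1/2}$. Decreasing $c_*$ if necessary, we obtain

$$\|x_{t_1}-x_N\|\le\epsilon,\qquad \|a_{t_1}\|_\infty\le3\epsilon,\qquad \|w_{t_1}\|\le\epsilon.$$

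For sufficiently small $\epsilon$, these bounds imply (26), and Lemma 7 completes the proof. □
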